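# Sharp Convergence Orders of Iterative Regularization for a System of Convex Minimization Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Kim and Buong proved that an iteratively regularized resolvent method converges strongly to the least-norm solution $u^*$ of a system of $N$ equilibrium problems. We ask how fast it can converge when the Tikhonov path satisfies $\|y(\alpha)-u^*\|=O(\alpha^p)$, $0<p\le1$. For systems of convex minimization problems, the supremum of the convergence orders that parameters satisfying their conditions can guarantee is $\max\{5p/12,\,2p/(4+p)\}$, and it is not attained. For $p\le4/5$, the same holds for general monotone systems. For minimization systems, we also determine the worst-case rate, up to a logarithm, for nonincreasing regularization parameters with arbitrary increments, assuming power-size parameters and bounds on the steps. As an application, Halpern's form of the gradient method has exact worst-case order $5p/6$, whereas piecewise constant regularization parameters give order $p$.

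## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given bifunctions $F_1,\dots,F_N:C\times C\to\mathbf R$, we seek a point of

$$S=\{u\in C: F_i(u,v)\ge0\ \text{ for all } v\in C,\ i=1,\dots,N\}.\tag{1.1}$$

The following hypothesis is always in force.

*Condition 1.* The set $S$ is nonempty. Each $F_i$ vanishes on the diagonal and satisfies $F_i(u,v)+F_i(v,u)\le0$. It is convex and lower semicontinuous in $v$, and upper semicontinuous along segments in $u$.

*Definition 1.1.* We call (1.1) a *minimization system* if $F_i(u,v)=\varphi_i(v)-\varphi_i(u)$ with lower semicontinuous convex functions $\varphi_i:C\to\mathbf R$.

The resolvent $T_ix$ is the point $z\in C$ with $F_i(z,v)+\langle z-x,v-z\rangle\ge0$ for all $v\in C$. Put $A=\sum_{i=1}^N(I-T_i)$. Kim and Buong [1] studied the iteration

$$x_0\in H,\qquad x_{n+1}=x_n-\beta_n(Ax_n+\alpha_nx_n),\tag{1.2}$$

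of the type introduced in [2, 3]. They proved that $x_n$ converges strongly to the least-norm point $u^*$ of $S$ if $0<\alpha_n\le1$, $\beta_n>0$, and

$$\alpha_n\to0,\quad \eta_n:=\frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2\beta_n}\to0,\quad \sum_n\alpha_n\beta_n=\infty,\quad \limsup_{n\to\infty}\frac{\beta_n(2N+\alpha_n)^2}{\alpha_n}<1.\tag{1.3}$$

Their proof compares $x_n$ with the Tikhonov path, defined by $Ay(\alpha)+\alpha y(\alpha)=0$. The path can converge arbitrarily slowly, so a rate for $e_n:=\|x_n-u^*\|$ requires a further assumption.

*Definition 1.2.* Let $0<p\le1$. A system *has order $p$* if $\|y(\alpha)-u^*\|=O(\alpha^p)$ as $\alpha\to0$.

The usual approach estimates $\|x_n-y(\alpha_n)\|$ and $\|y(\alpha_n)-u^*\|$ separately. For the power sequences suggested in [1], the argument there gives $e_n=O(\alpha_n^p+\eta_n)$, which is $O(n^{-p/(2+p)})$ at best. The closest later work known to us is that of Kassing, Weissmann, and Döring [4]. They assume the property in Definition 1.2, relate it to Łojasiewicz and source conditions, and use the same splitting to obtain upper bounds for regularized gradient methods with power parameters.

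For continuous-time estimates of residuals and of the distance to the path, see [5, 6]. For Halpern's iteration [7], the sharp residual bound is in [8], and norm estimates under Hölder error bounds are in [9]. Regularized gradient flows converge without any slow variation condition such as $\eta_n\to0$ [10].

In this paper, we determine how much of the path's rate the iteration retains. We allow larger steps than (1.3) does.

*Condition 2.* The numbers $\alpha_n,\beta_n$ are positive, $\alpha_n\to0$, and $\beta_n(N+\alpha_n)\le1$ for all large $n$.

Consider the exponents $q$ for which one choice of parameters gives $e_n=O(n^{-q})$ on every minimization system of order $p$. Theorem 2.11 shows that their supremum is

$$\max\Big\{\frac{5p}{12},\frac{2p}{4+p}\Big\}\ \text{ under (1.3)},\qquad \max\Big\{\frac{5p}{6},\frac{2p}{2+p}\Big\}\ \text{ under Condition 2 with }\sup_n\eta_n<\infty.\tag{1.4}$$

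The lower bounds cover all such parameters, monotone or not. Without a bound on $\eta_n$, the order $p$ is attainable, so slow variation itself costs a power of $n$.

The loss arises because each range of values in which $\alpha_n$ lingers can push the iterate in a new orthogonal direction. The path forgets these displacements at once, while the iteration accumulates them. Theorem 2.9 shows that counting such ranges gives the worst-case rate on minimization systems, up to a logarithm, under the size and monotonicity assumptions of Condition 3 below.

## 2. Main Results

Conditions 1 and 2 are assumed, and $p\in(0,1]$ is fixed. We write $\lambda_k=\alpha_k\beta_k$ and $R=\|u^*\|$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the system and the parameter sequences, but not on the indices. We consider only indices so large that $\alpha_k\le1/4$ and $\beta_k(N+\alpha_k)\le1$.

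We begin with some known facts.

**Lemma 2.1** (see [1, 11, 12]).

(i) *Each $T_i$ is nonexpansive and $A^{-1}(0)=S$. The path is well defined, $\|y(\alpha)\|\le R$, and $y(\alpha)\to u^*$ as $\alpha\to0$.*

(ii) *For a minimization system, $A=\nabla f$, where $f$ is convex and $\nabla f$ is $N$-Lipschitz.*

(iii) *If $f$ is convex, has a minimizer, and has a $\frac14$-Lipschitz gradient, then $\nabla f=A$ for a minimization system with $C=H$ and any prescribed $N$.*

(iv) *If $\Phi$ is convex with $L$-Lipschitz gradient, then*

$$\frac1{2L}\|\nabla\Phi(y)-\nabla\Phi(x)\|^2\le\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

In (ii), $f$ is the sum of the Moreau envelopes. In (iii), take $\varphi_1=(\frac12\|\cdot\|^2-f)^*-\frac12\|\cdot\|^2$ and $\varphi_i=0$ for $i>1$.

The $k$th step of (1.2) is the map

$$G_k=(1-\lambda_k-N\beta_k)I+\beta_k\sum_{i=1}^NT_i,\tag{2.1}$$

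which is $(1-\lambda_k)$-Lipschitz.

*Definition 2.2.* A *block* is a set $B=[m,n)$ of consecutive indices, and $\beta(B)=\sum_{k\in B}\beta_k$. A block $W$ is a *window of level* $\alpha=\max_{k\in W}\alpha_k$ if $\alpha_k\ge\alpha/2$ on $W$ and $\alpha\beta(W)\le1$.

For such a window, let $K(W)$ be the largest $K$ for which there are $w>0$, disjoint intervals $J_1,\dots,J_K$ of the form $(\gamma-w,\gamma]$, and blocks $B_i\subset W$ such that

$$\alpha_k\in J_i\quad(k\in B_i),\qquad w\,\beta(B_i)\ge K\alpha^p\qquad(i=1,\dots,K).\tag{2.2}$$

Put $r(W)=\alpha^p\sqrt{K(W)}$, and let $r_m$ be the supremum of $r(W)$ over windows starting at $m$.

Taking $w$ large shows that $K(W)\ge1$. All but two of the $J_i$ lie in $[\alpha/2,\alpha]$, and some $B_i$ has $\beta(B_i)\le1/(K\alpha)$. Hence

$$(K-2)w\le\alpha/2,\qquad K(W)\lesssim\alpha^{-p/3}.\tag{2.3}$$

Our upper bounds use the following condition, in which $q>0$.

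*Condition 3.* The sequence $\alpha_n$ is nonincreasing, $\alpha_n\asymp n^{-a}$ and $\beta_n\asymp n^{-b}$ with $a>0$, $b\ge0$, and $\liminf n\lambda_n>q$.

The last requirement forces $a+b\le1$ and is automatic if $a+b<1$. Under Condition 3, every window $[m,n)$ satisfies $n\asymp m$ and $n-m\lesssim m^{a+b}$.

**Lemma 2.3.** *For every system, every block $[m,n)$, and every $\gamma>0$,*

$$e_n\le e_m+2\|y(\gamma)-u^*\|+R\sum_{k=m}^{n-1}\beta_k|\alpha_k-\gamma|.$$

*Proof.* Since $G_ky(\gamma)=y(\gamma)+\beta_k(\gamma-\alpha_k)y(\gamma)$, step $k$ increases the distance to $y(\gamma)$ by at most $R\beta_k|\alpha_k-\gamma|$. □

**Lemma 2.4.** *Assume Condition 3, and let $\rho_n=n^{-q}$ or $\rho_n=n^{-q}\log n$. Suppose that, uniformly over windows $[m,n)$, the iteration restarted from $x_m=u^*$ satisfies $e_n\lesssim\rho_m$. Then $e_n=O(\rho_n)$ for every $x_0$.*

*Proof.* Choose $c>q$ with $\lambda_k\ge c/k$ for large $k$. For a window $[m,n)$, put $\Pi=\prod_{k=m}^{n-1}(1-\lambda_k)\le(m/n)^c$. Comparison with the restarted iteration gives $e_n\le\Pi e_m+O(\rho_m)$, so

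$$e_n/\rho_n\le\Pi^{1-q/c}\,e_m/\rho_m+O(1).\tag{2.4}$$

Cut the large indices into successive maximal windows. Each of them either has $\sum\lambda_k\ge1/4$ or is followed by a window of less than half its level. As $\alpha_n\asymp n^{-a}$, a fixed number of halvings forces the index to double, which contributes at least $c\log2$ to $\sum\lambda_k$.

Thus, over a fixed number of successive windows, the product of the factors $\Pi$ is at most a constant less than one. By (2.4), $e_n/\rho_n$ is bounded at the endpoints of these windows. Initial segments of these windows are again windows, so (2.4) bounds it everywhere. □

The next lemma is the main upper estimate. Its time weights follow Brézis's smoothing estimate for gradient flows [13]. The functions $V_k$ in the proof allow an arbitrary decrease of the parameter. Put $\nu(s)=\|y(s)\|^2$ for $s>0$ and $\nu(s)=R^2$ for $s\le0$.

**Lemma 2.5.** *For a minimization system, $\nu$ is nonincreasing. Let $w>0$ and $\gamma\ge\alpha_m\ge\dots\ge\alpha_{n-1}\ge\gamma-w$, and suppose that $\|y(\alpha_k)-u^*\|\le\delta$ on $B=[m,n)$. With $v_k=Ax_k+\alpha_kx_k$, $t_k=\beta_m+\dots+\beta_k$, and $D=\nu(\gamma-w)-\nu(\gamma+w)$, we have*

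$$e_n^2\le e_m^2+w\beta(B)D+\sum_{k\in B}\beta_k\Big(2\delta\|v_k\|-\frac{t_k}2\|v_k\|^2\Big).\tag{2.5}$$

*Proof.* Let $\Phi_s=f+\frac s2\|\cdot\|^2$, with minimum value $\mu(s)=\Phi_s(y(s))$. Evaluating each of two such functions at the minimizer of the other gives

$$\frac{\nu(s')}2\le\frac{\mu(s')-\mu(s)}{s'-s}\le\frac{\nu(s)}2\qquad(0<s<s').\tag{2.6}$$

In particular, $\nu$ is nonincreasing.

Put $E_k=\Phi_{\alpha_k}(x_{k+1})-\mu(\alpha_k)$. Lemma 2.1(iv), with $L=1/\beta_k$, yields

$$\Phi_{\alpha_k}(x_{k+1})\le\Phi_{\alpha_k}(x_k)-\frac{\beta_k}2\|v_k\|^2,\qquad E_k\le\langle v_k,x_k-y(\alpha_k)\rangle-\beta_k\|v_k\|^2.\tag{2.7}$$

Since $x_{k+1}=x_k-\beta_kv_k$, the second inequality implies

$$2\beta_kE_k\le e_k^2-e_{k+1}^2+2\delta\beta_k\|v_k\|-\beta_k^2\|v_k\|^2.\tag{2.8}$$

For $k\in B$, let $d_k=\gamma+w-\alpha_k\in[w,2w]$ and

$$V_k(x)=\frac{\Phi_{\gamma+w}(x)-\mu(\gamma+w)}{d_k}-\frac{\|x\|^2}2+\frac{\nu(\gamma-w)}2.$$

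The numerator of the first fraction is nonnegative and $d_k$ is nondecreasing, so $V_k(x)$ is nonincreasing in $k$. By (2.6), we can also write

$$V_k(x)=\frac{\Phi_{\alpha_k}(x)-\mu(\alpha_k)}{d_k}+c_k,\qquad 0\le c_k\le\frac D2,$$

with $c_k$ independent of $x$. Thus $V_k\ge0$, and (2.7) gives

$$V_k(x_{k+1})\le V_{k-1}(x_k)-\frac{\beta_k\|v_k\|^2}{4w}\qquad(m<k<n).$$

Consequently, for $i\in B$,

$$\sum_{k=i+1}^{n-1}\beta_k\|v_k\|^2\le4wV_i(x_{i+1})\le4E_i+2wD.$$

Multiplying by $\beta_i/2$ and summing over $i$, we obtain

$$\frac12\sum_{k\in B}(t_k-\beta_k)\beta_k\|v_k\|^2\le\sum_{i\in B}2\beta_iE_i+w\beta(B)D.$$

Together with (2.8), this proves (2.5). □

We now turn to lower bounds.

**Lemma 2.6.** *Suppose that Condition 3 holds or that $\eta_n$ is bounded. There is a minimization system of order $p$ on $\mathbf R$ such that, for every $x_0$, $e_n\ge\alpha_n^p$ for all large $n$.*

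*Proof.* In both cases, $\alpha_{k+1}\le\alpha_k(1+O(\lambda_k))$ and $\sum\lambda_k=\infty$. For bounded $\eta_k$, the divergence follows from $\alpha_{k+1}\ge\alpha_k(1-\eta_k\lambda_k)$ and $\alpha_k\to0$.

Write $x=\xi-1$ and take $Ax=\frac p4\min\{\xi_+,1\}^{1/p}$, as Lemma 2.1(iii) permits. Then $u^*=-1$ and $0<y(\gamma)-u^*\le(4\gamma/p)^p$.

For large $k$, the step $\xi_k\mapsto\xi_{k+1}$ is a nondecreasing map that increases every $\xi\le\alpha_k^p$ by at least $\lambda_k/2$. Moreover, $\alpha_{k+1}^p\le\alpha_k^p+\lambda_k/2$. Hence the inequality $\xi_k\ge\alpha_k^p$ holds at some large index and persists afterwards. □

**Lemma 2.7.** *Let $W$ be a window of level $\alpha$ on which $|\alpha_k-\alpha_{k+1}|\le v\beta_k$. If two values of $\alpha_k$ on $W$ differ by $\ell>0$, then*

$$K(W)\ge(\Gamma/2)^{1/3}-3,\qquad \Gamma=\frac{\ell^2}{v\alpha^p}.$$

*Proof.* We may assume that $K=\lfloor(\Gamma/2)^{1/3}\rfloor-2\ge1$. Divide the interval between the two values into $K+2$ half-open intervals of length $w$, and discard the two outer ones. Since $\ell\le\alpha^p$, we have $w/v\ge\Gamma/(K+2)\ge2$.

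The sequence crosses each remaining interval $J_i$. Take its first subsequent index on the far side of $J_i$, and the last index before that on the near side. The indices strictly between these form a block $B_i$ with values in $J_i$ and $\beta(B_i)\ge w/v-1\ge w/(2v)$. Therefore

$$w\beta(B_i)\ge\frac{\Gamma\alpha^p}{2(K+2)^2}\ge K\alpha^p.\qquad\square$$

The following construction activates orthogonal coordinates in succession, a device familiar from Baillon's example of a gradient flow that does not converge strongly [14]. Here the regularization parameter does the switching.

**Theorem 2.8.** *Let $W_j=[m_j,n_j)$ be windows with $m_j\to\infty$ and $K(W_j)\to\infty$. There are an absolute constant $c>0$ and a minimization system of order $p$ on $\ell_2$ such that, for every $x_0$,*

$$e_{m_j}+e_{n_j}\ge c\,r(W_j)\quad\text{for infinitely many }j.$$

*Proof.* Let $\varepsilon\in(0,1/8]$ be an absolute constant, to be fixed in Step 2. After discarding finitely many windows, we may assume that every $K(W_j)$ exceeds a large constant depending on $\varepsilon$.

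*Step 1: a scalar function.* Consider one window $W$, of level $\alpha$. Put $K_0=K(W)$, and take $w,J_i,B_i$ from (2.2). Keep $K=\lfloor\varepsilon K_0\rfloor$ of the intervals, chosen so that their midpoints $\gamma_i$ are at least $8w$ apart. Set

$$\delta=16\alpha^p,\qquad\tau=\frac{K_0\alpha^p}{w}.$$

Then

$$1\le\tau\le\beta(B_i)\le\frac1\alpha,\qquad\frac\delta\tau=\frac{16w}{K_0}.\tag{2.9}$$

By (2.3), the nonoverlapping intervals $[\gamma_i-4w,\gamma_i+4w]$ lie inside $(\alpha/4,2\alpha)$.

Let $\omega$ be the increasing piecewise affine bijection from $[\delta,3\delta]$ onto $[\alpha/4,2\alpha]$ specified as follows. Each $[\gamma_i-4w,\gamma_i+4w]$ is the image of an interval $I_i$ of length $\delta/K$, on which the slope is $s=8wK/\delta$. On the remaining set, of length $\delta$, the slope is constant. All slopes are at most $2\alpha/\delta\le1/8$.

Pass to a subsequence of windows along which both $\alpha$ and $\delta$ decrease by a factor of at least $16$ at each step. Define $\omega$ as above for each of them and interpolate linearly across the gaps. Extend it by zero on $(-\infty,0]$ and by a constant to the right of the largest interval.

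The resulting function is nondecreasing and $\frac18$-Lipschitz. For small $\xi>0$,

$$\omega(\xi)\ge\tfrac14(\xi/48)^{1/p}.\tag{2.10}$$

Indeed, this holds on each $[\delta,3\delta]$, and it extends across the gaps because the right side is convex.

*Step 2: the convex function.* Fix a smooth $\chi:\mathbf R\to[0,1]$, supported in $(-4,4)$ and equal to $1$ on $[-2,2]$. Define the convex $C^2$ function $\psi$ by $\psi(0)=0$ and $\psi'(t)=t_+^2/(1+t_+^2)$. Both $\psi'$ and $\psi''$ take values in $[0,1]$.

For each retained interval of each window, introduce a separate coordinate $z_i$ and put

$$\chi_i(\xi)=\chi\Big(\frac{\omega(\xi)-\gamma_i}w\Big),\qquad f_i(\xi,z_i)=\frac{\delta^2}\tau\,\psi\Big(\chi_i(\xi)-\frac{z_i}\delta\Big).$$

Here $w,\delta,\tau$ are those of the corresponding window. The functions $\chi_i$ are smooth and have disjoint supports, lying in the interiors of the $I_i$. With absolute constants, $|\chi_i'|\lesssim K/\delta$ and $|\chi_i''|\lesssim K^2/\delta^2$.

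By (2.9), $|\partial_\xi f_i|\lesssim K\delta/\tau\lesssim\varepsilon w$. The Hessian of $f_i$ is the sum of a positive semidefinite matrix and the term $(\delta^2/\tau)\psi'\chi_i''$ in the $(\xi,\xi)$ entry. The latter vanishes unless $\xi\in I_i$. Both parts have norm $O(K^2/\tau)=O(\varepsilon s)$. Fix $\varepsilon$ so that $|\partial_\xi f_i|\le w/2$ and both norms are at most $s/2$.

For $x=(\xi-1,z)\in\mathbf R\oplus\ell_2$, define

$$f(x)=\int_0^\xi\omega(t)\,dt+\sum_if_i(\xi,z_i),\tag{2.11}$$

where the sum runs over all windows. On $I_i$, the slope $\omega'=s$ absorbs the only possibly negative Hessian term. At any given $\xi$, the Hessians of different $f_i$ act on different coordinates. Hence each finite partial sum is a $C^{1,1}$ function whose Hessian lies between $0$ and $\frac14I$ almost everywhere.

At a given point, all but at most one of the terms satisfy $0\le f_i\le z_i^2$, $\partial_\xi f_i=0$, and $|\partial_{z_i}f_i|\le|z_i|$. Thus the partial sums and their gradients converge pointwise, and $f$ is convex with $\frac14$-Lipschitz gradient. Also $f\ge0=f(-1,0)$. Lemma 2.1(iii) provides a minimization system with $A=\nabla f$.

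*Step 3: the path.* Write $y(\gamma)=(\xi-1,z)$. Its coordinate equations are

$$\gamma z_i=\frac\delta\tau\,\psi'\Big(\chi_i(\xi)-\frac{z_i}\delta\Big),\qquad \omega(\xi)+\sum_i\partial_\xi f_i=\gamma(1-\xi).$$

The first gives $0\le z_i\le\delta\chi_i(\xi)$. So at most one $z_i$ is nonzero, and $\|z\|\le|\xi|$.

In the second, the sum has absolute value at most $\omega(\xi)/2$. Hence $\xi>0$ and $\omega(\xi)\le2\gamma$. By (2.10), $\xi=O(\gamma^p)$. Therefore $u^*=(-1,0)$, and the system has order $p$.

*Step 4: the iteration.* Fix a retained window $[m,n)$, and run (1.2) from $x_m'=(2\delta-1,0)$. Writing $x_k'=(\xi_k-1,z^k)$, we have

$$\xi_{k+1}=\xi_k-\beta_k\big(\omega(\xi_k)-\hat\alpha_k\big),\qquad\hat\alpha_k=\alpha_k(1-\xi_k)-\sum_i\partial_\xi f_i(\xi_k,z_i^k).$$

If $\xi_k\in[\delta,3\delta]$, then (2.9) gives $|\hat\alpha_k-\alpha_k|\le3\alpha\delta+w/2\le w$. Thus $\hat\alpha_k\in(\alpha/4,2\alpha)$. Since $\beta_k\omega'\le1$, the point $\xi_{k+1}$ lies between $\xi_k$ and $\omega^{-1}(\hat\alpha_k)$. By induction, $\xi_k$ stays in $[\delta,3\delta]$ throughout the window.

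During $B_i$, we have $|\hat\alpha_k-\gamma_i|\le3w/2$. So once $\xi_k$ enters the interval $\{\xi:|\omega(\xi)-\gamma_i|\le2w\}$, it stays there for the rest of $B_i$. Until then, it moves toward that interval by at least $\beta_kw/2$ per step, without crossing it. The steps before entry therefore have total weight $\sum\beta_k\le4\delta/w\le\tau/2$. Hence $\chi_i(\xi_k)=1$ on steps of total weight at least $\tau/2$.

Next,

$$z_i^{k+1}=(1-\lambda_k)z_i^k+\beta_k\frac\delta\tau\,\psi'\Big(\chi_i(\xi_k)-\frac{z_i^k}\delta\Big),\qquad z_i^m=0.$$

All terms are nonnegative. Also $\prod_{k\in W}(1-\lambda_k)\ge1/4$, because $1-\lambda_k\ge4^{-\lambda_k}$ and $\sum_{k\in W}\lambda_k\le1$.

If $z_i^k\ge\delta/2$ for some $k\in W$, then $z_i^n\ge\delta/8$. Otherwise, $\psi'\ge\psi'(1/2)=1/5$ at every step with $\chi_i(\xi_k)=1$, and $z_i^n\ge\delta/40$. This applies to all $K$ coordinates of the window, so $\|x_n'-u^*\|\ge\delta\sqrt K/40$.

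Finally, every trajectory $x_k$ satisfies $\|x_n-x_n'\|\le\|x_m-x_m'\|\le e_m+2\delta$. Consequently,

$$e_m+e_n\ge\frac{\delta\sqrt K}{40}-2\delta\ge c\,\alpha^p\sqrt{K_0}.\qquad\square$$

The next theorem places no restriction on the sizes of the individual decrements of $\alpha_n$.

**Theorem 2.9.** *Assume Condition 3.*

(i) *If $r_m=O(m^{-q})$, then $e_n=O(n^{-q}\log n)$ for every minimization system of order $p$ and every $x_0$.*

(ii) *Otherwise, some minimization system of order $p$ satisfies $\limsup n^qe_n=\infty$ for every $x_0$.*

*Proof.* (i) Take a window $W=[m,n)$ of level $\alpha$, put $K=K(W)$, and restart from $x_m=u^*$. For an interval $J$, the set $B_J=\{k\in W:\alpha_k\in J\}$ is a block or is empty. Call $J$ *heavy* if $|J|\beta(B_J)\ge(K+1)\alpha^p$.

Starting from $(0,\alpha]$, bisect heavy intervals until none remains. By the definition of $K$, each generation contains at most $K$ heavy intervals. A heavy interval has length at least $\alpha^{1+p}$, so there are $O(\log m)$ generations. The final partition has $O(K\log m)$ intervals.

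Apply Lemma 2.5 to each nonempty $B_J$, where $J=(\gamma-w,\gamma]$ belongs to this partition and $\delta\lesssim\alpha^p$. Within one generation, the numbers $D$ add up to at most

$$2\big(R^2-\nu(2\alpha)\big)\le4R\|y(2\alpha)-u^*\|\lesssim\alpha^p.\tag{2.12}$$

The terms $w\beta(B_J)D$ therefore contribute $O(K\alpha^{2p}\log m)$ in total.

For the other terms, use $2\delta\|v_k\|-\frac12t_k\|v_k\|^2\le2\delta^2/t_k$. If $k_0$ is the first index of $B_J$, then

$$\sum_{k\in B_J}\frac{\beta_k}{t_k}\le1+\log\frac{\beta(B_J)}{\beta_{k_0}}\lesssim\log m.$$

Summing (2.5) gives $e_n^2\lesssim K\alpha^{2p}\log^2m\le r_m^2\log^2m$. Lemma 2.4 finishes the proof.

(ii) If $q>ap$, use Lemma 2.6. If $q\le ap$, choose windows with $m_j^qr(W_j)\to\infty$. Then $K(W_j)\to\infty$, and Theorem 2.8 applies. □

For evenly decreasing parameters, the logarithm can be removed.

**Theorem 2.10.** *Let $a>0$, $b\ge0$, $a+b\le1$, and*

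$$q=\min\Big\{ap,\ \frac{5ap+1-a-b}6\Big\}.\tag{2.13}$$

*Assume Condition 3 and $\alpha_n-\alpha_{n+1}\asymp n^{-a-1}$. Then $e_n=O(n^{-q})$ for every minimization system of order $p$ and every $x_0$. For some such system, $\limsup n^qe_n>0$ for every $x_0$.*

*Proof.* Put $\Gamma=m^{ap+a+b-1}$. Consider a window $[m,n)$ of level $\alpha$, and restart from $x_m=u^*$. On the window, $\alpha_k$ varies by $O(m^{b-1})$.

Suppose first that $ap+a+b\le1$, so that $q=ap$. Lemma 2.3 with $\gamma=\alpha$ gives $e_n\lesssim\alpha^p+m^{a+b-1}\lesssim m^{-q}$. Both assertions now follow from Lemmas 2.4 and 2.6.

Otherwise, $\Gamma$ is a positive power of $m$ and $\alpha^p\Gamma^{1/6}\asymp m^{-q}$. Let $L=\lceil m^{a+b}\Gamma^{-1/3}\rceil$, which tends to infinity. Choose a residue class modulo $L$, and cut the window before every index in that class.

Apply Lemma 2.5 to each resulting block, with $\gamma$ its first parameter value and with a common $w\asymp Lm^{-a-1}=o(\alpha)$. The intervals $[\gamma-w,\gamma+w]$ have bounded overlap, so $\sum D\lesssim\alpha^p$ as in (2.12). Also

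$$w\beta(B)\lesssim L^2m^{-a-b-1}\lesssim\alpha^p\Gamma^{1/3}.$$

Sum (2.5) over the blocks, and average over the $L$ residue classes. The vectors $v_k$ do not depend on the class, and the average of $t_k$ satisfies $\bar t_k\gtrsim m^{-b}\min\{L,k-m+1\}$. Maximizing over $\|v_k\|$ after averaging, we obtain

$$e_n^2\lesssim\alpha^{2p}\Big(\Gamma^{1/3}+\sum_k\frac{\beta_k}{\bar t_k}\Big)\lesssim\alpha^{2p}\Big(\Gamma^{1/3}+\log L+\frac{n-m}L\Big)\lesssim\alpha^{2p}\Gamma^{1/3}.$$

Lemma 2.4 gives the upper bound.

For a small fixed $c>0$, the block $[m,m+\lfloor cm^{a+b}\rfloor)$ is a window. Lemma 2.7 applies to it with $\ell\asymp m^{b-1}$ and $v\asymp m^{b-a-1}$, giving $K(W)\gtrsim\Gamma^{1/3}$. Theorem 2.8 gives the lower bound. □

We can now optimize over all slowly varying parameters. For $\kappa\in\{1,2\}$, let $\mathcal P_\kappa$ consist of the parameters satisfying Condition 2, $\beta_n=O(\alpha_n^{\kappa-1})$, and $\sup_n\eta_n<\infty$. Parameters satisfying (1.3) belong to $\mathcal P_2$. Put

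$$q_\kappa=\max\Big\{\frac{5p}{6\kappa},\ \frac{2p}{2\kappa+p}\Big\}.$$

**Theorem 2.11.**

(i) *For any parameters in $\mathcal P_\kappa$, some minimization system of order $p$ satisfies $\limsup n^{q_\kappa}e_n>0$ for every $x_0$. If $\eta_n\to0$, the system can be chosen so that this upper limit is infinite.*

(ii) *Some parameters in $\mathcal P_\kappa$ give $e_n=O(n^{-5p/(6\kappa)})$ for all minimization systems of order $p$. Some give $e_n=O(n^{-2p/(2\kappa+p)})$ for all systems of order $p$.*

(iii) *In either assertion of* (ii), *any smaller exponent is achieved by parameters in $\mathcal P_\kappa$ with $\eta_n\to0$. For $\kappa=2$, they can be chosen to satisfy* (1.3).

*Proof.* Put $a_*=2/(2\kappa+p)\ge2/5$.

(i) Lemma 2.6 proves the first claim if $\limsup n^{a_*}\alpha_n>0$, and the second if this upper limit is infinite. We may therefore assume that $\alpha_n=O(n^{-a_*})$, and that either $\alpha_n=o(n^{-a_*})$ or $\eta_n\to0$.

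We have $|\alpha_{k+1}/\alpha_k-1|=\eta_k\lambda_k\lesssim\alpha_k^\kappa$. Thus $\alpha_{k+1}/\alpha_k\to1$ and $\alpha_k^{-\kappa}$ has bounded increments, so $\alpha_n\gtrsim n^{-1/\kappa}$.

Since $2^{-a_*}<0.8$, infinitely many $M$ satisfy $\alpha_{2M}\le0.8\alpha_M$. Take a large such $M$, and put $\gamma=\alpha_M$ and $\bar\eta=\sup_{k\ge M}\eta_k$. Let $n'$ be the first index after $M$ with $\alpha_{n'}\le0.8\gamma$, and let $m'$ be the last index before $n'$ with $\alpha_{m'}\ge\gamma$. Then $M\le m'<n'\le2M$, and $0.7\gamma\le\alpha_k\le1.1\gamma$ for $m'\le k\le n'$.

For a small fixed $c>0$, every block of at most $c\gamma^{-\kappa}$ indices in this range is a window. Cover the range by $O(M\gamma^\kappa)$ such windows, with consecutive ones sharing an index. On one of them, $W$, the parameter varies by $\ell\gtrsim\gamma^{1-\kappa}/M$. Lemma 2.7 applies with $v=2\bar\eta\gamma^2$ and

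$$\Gamma\gtrsim\bar\eta^{-1}M^{-2}\gamma^{-2\kappa-p}\longrightarrow\infty.$$

Hence $K(W)\to\infty$ and

$$r(W)\gtrsim\bar\eta^{-1/6}M^{-1/3}\gamma^{(5p-2\kappa)/6}\gtrsim\bar\eta^{-1/6}M^{-q_\kappa}.$$

The last inequality follows by evaluating the power of $\gamma$ at the two ends of the range $M^{-1/\kappa}\lesssim\gamma\lesssim M^{-a_*}$. Theorem 2.8 proves both claims.

(ii) and (iii) Throughout, take $\beta_n=c_0\alpha_n^{\kappa-1}$ with $c_0=(2N+2)^{-2}$, and $\alpha_0=1$.

First let $\alpha_n=\min\{1,n^{-a}/c_0\}$ with $0<a\le1/\kappa$. Then $\eta_n\asymp n^{a\kappa-1}$ and $\liminf n\lambda_n\ge1$. Theorem 2.10 applies with $b=a(\kappa-1)$. Its exponent is continuous in $a$ and equals $5p/(6\kappa)$ at $a=1/\kappa$.

For the other exponent, we alternate decreases with rests. Let $0<a\le a_*$, and put

$$n_j=\lceil j^{1/(1-a\kappa)}\rceil,\qquad L_j=\min\{n_{j+1}-n_j,\ \lceil n_j^{1-ap}\rceil\}.$$

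In the stage $[n_j,n_{j+1})$, let $\alpha_n$ decrease linearly from $n_j^{-a}$ to $n_{j+1}^{-a}$ during the first $L_j$ steps, and then remain constant. The stage has length $\asymp n_j^{a\kappa}$ and total decrease $\asymp n_j^{a\kappa-a-1}$. On it,

$$\eta_n\lesssim n_j^{2a\kappa-1}/L_j\lesssim n_j^{a\kappa-1}+n_j^{a(2\kappa+p)-2}.$$

So $\eta_n$ is bounded, and it tends to zero if $a<a_*$. Moreover,

$$\sum_{k=n_j}^{n_{j+1}-1}\beta_k|\alpha_k-n_{j+1}^{-a}|\lesssim L_j/n_j\lesssim n_j^{-ap}.$$

A window $[m,n)$ meets a bounded number of stages. Applying Lemma 2.3 on each intersection shows that the iteration restarted from $u^*$ has $e_n\lesssim m^{-ap}$. Lemma 2.4 gives $e_n=O(n^{-ap})$ for every system of order $p$. Take $a=a_*$ for (ii), and let $a$ approach $a_*$ from below for (iii).

When $\kappa=2$, both constructions also satisfy the remaining requirements of (1.3). □

*Remark.* Theorem 2.11 proves (1.4). Its lower bound applies in particular to the class of all systems (1.1), so $q_\kappa$ is also the best exponent for that class when $p\le2\kappa/5$. For larger $p$, we prove only that the best exponent for general systems lies between $2p/(2\kappa+p)$ and $5p/(6\kappa)$.

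The bound on $\eta_n$ is essential in (i). Take the familiar continuation rule $\beta_n=1/(2N)$ and $\alpha_n=4N2^{-j}$ for $2^j\le n<2^{j+1}$. A window then contains at most two parameter values, and Lemmas 2.3 and 2.4 give $e_n=O(n^{-p})$ for every system of order $p$.

## 3. Applications

Let $f:H\to\mathbf R$ be convex, with a $1$-Lipschitz gradient and a minimizer. Say that $f$ has order $p$ if the minimizer of $f+\frac\alpha2\|\cdot\|^2$ is within $O(\alpha^p)$ of the least-norm minimizer $u^*$. The proofs in Section 2 apply unchanged with $N=1$ and $T_1=I-\nabla f$.

**Theorem 3.1.** *If $f$ has order $p$, then Halpern's iteration*

$$x_{n+1}=\frac{n+1}{n+2}\big(x_n-\nabla f(x_n)\big)\tag{3.1}$$

*satisfies $e_n=O(n^{-5p/6})$. There is such a function on $\ell_2$ for which $\limsup n^{5p/6}e_n>0$ for every $x_0$.*

*Proof.* Apply Theorem 2.10 with $\alpha_n=1/(n+1)$ and $\beta_n=(n+1)/(n+2)$. □

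This loss does not occur for quadratic functions. If $\nabla f(x)=Q(x-u^*)$ and $x_0=0$, then

$$x_n-u^*=-\frac1{n+1}\sum_{k=0}^n(I-Q)^ku^*,\qquad y(\alpha)-u^*=-\alpha(Q+\alpha I)^{-1}u^*,$$

and the spectral theorem gives $e_n\le2\|y(1/(n+1))-u^*\|$.

Every order between $5p/6$ and $p$ is the critical exponent of some piecewise constant parameters.

**Theorem 3.2.** *Let $0<s\le1$, $\beta_n=1/2$, and $\alpha_n=4\lfloor n^s\rfloor^{-1/s}$ for $n\ge1$. For* (1.2) *with $A=\nabla f$, the supremum of the exponents $q$ such that $e_n=O(n^{-q})$ for all $f$ of order $p$ is*

$$p-\tfrac12\min\{s,\,p/3\}.$$

*Proof.* The longest window $W$ starting at $m$ contains $\asymp m^s$ parameter values, with spacings $\asymp m^{-1-s}$. Each value other than the first and last is held for $\asymp m^{1-s}$ steps. By (2.3), every window starting at $m$ has $K\lesssim\min\{m^s,m^{p/3}\}$.

Conversely, let $K=\lfloor c\min\{m^s,m^{p/3}\}\rfloor$ with $c>0$ small, and divide the range of values on $W$ into $K$ equal intervals. Then $w\asymp1/(Km)$ and $\beta(B_i)\asymp m/K$, so (2.2) holds. Thus $r_m\asymp m^{-p+\frac12\min\{s,p/3\}}$. Since $n\lambda_n\ge2$, Theorem 2.9 gives the result. □

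Finally, suppose that step $n$ of (1.2) uses approximations $F_i^n$, as in [1]. They have the properties of the bifunctions in Condition 1, although they need not have a common solution, and

$$|F_i^n(u,v)-F_i(u,v)|\le h_ng(\|u\|)\|u-v\|\qquad(u,v\in C),$$

where $g$ is bounded on bounded sets. Denote the resulting iterates by $\tilde x_n$.

**Theorem 3.3.** *Under Conditions 1–3, if $h_n=O(\alpha_nn^{-q})$, then $\|\tilde x_n-x_n\|=O(n^{-q})$.*

*Proof.* The sequence $x_n$ is bounded, because $e_{k+1}\le(1-\lambda_k)e_k+\lambda_kR$. By [1, Lemma 2.3], the perturbed resolvents satisfy $\|T_i^kx-T_ix\|\le h_kg(\|T_ix\|)$. The perturbed step is $(1-\lambda_k)$-Lipschitz, so $d_k=\|\tilde x_k-x_k\|$ satisfies

$$d_{k+1}\le(1-\lambda_k)d_k+M\lambda_kk^{-q}$$

for some $M$. Choose $c>q$ with $\lambda_k\ge c/k$ for large $k$. Take $M'$ so large that $c(1-M/M')\ge q$ and that $d_k\le M'k^{-q}$ at one sufficiently large index. This bound persists by induction, since $k^{-q}(1-q/k)\le(k+1)^{-q}$. □
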